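# Doubly exponential runs of the relaxation method for monotropic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation method of Tseng and Bertsekas (1990) uses ε-complementary slackness to make the number of dual descent steps finite. We show that this number can be doubly exponential in the number of constraints. This happens on ordinary networks, within a single halving of ε, and with exact line search. The example is a worst case over choices that the method leaves open, and its costs have exponentially many linear pieces. We also give an explicit upper bound for integer matrices in terms of the range R of the tensions. For simple networks with O(log(R/ε)) nodes, the two bounds are exponential in R/ε and agree up to a polylogarithmic factor in the exponent.

*Key words:* Monotropic program, relaxation method, ε-scaling, network flow, lower bound.

## 1. Introduction

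Let E be an n × m matrix and let $f_1,\dots,f_m$ be closed proper convex functions of one variable. We consider the monotropic program

$$\text{(P)}\qquad \text{Minimize } \sum_j f_j(x_j)\quad\text{subject to } Ex=0,$$

and its dual

$$\text{(D)}\qquad \text{Minimize } q(p)=\sum_j g_j(t_j),\qquad t=E^Tp,$$

where $g_j$ is the conjugate of $f_j$. We call p the *price* vector, t the *tension* vector, and d = Ex the *deficit* vector. As in [8], we assume that (P) is feasible, that each $g_j$ is real valued, and that $f_j$ has a subgradient wherever it is finite. In a *network* problem, column j has the entry 1 at the tail of arc j, the entry −1 at its head, and zeros elsewhere.

For ε > 0, the *ε-bounds* at p are the one-sided derivatives

$$l_j^\varepsilon=g_j^-(t_j-\varepsilon),\qquad c_j^\varepsilon=g_j^+(t_j+\varepsilon). \tag{1}$$

The pair (x, p) satisfies *ε-complementary slackness* (ε-CS) if $l_j^\varepsilon\le x_j\le c_j^\varepsilon$ for all j.

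The relaxation method of Tseng and Bertsekas [8], which extends the network method of [1], maintains ε-CS and stops when d = 0. Its central property is that it makes finitely many dual descent steps [8, Proposition 5]. The proof is by contradiction and gives no estimate. Since each step moves some tension by at least ε, one might expect a bound like $(R/\varepsilon)^{O(n)}$ when the tensions stay in intervals of length R. One might also expect a good bound under the ε-scaling suggested in [8, Section 8], where each phase starts near an optimal solution.

Both expectations are false. For every k ≥ 2 we construct a network with 10k + 23 nodes on which the method can make

$$2^{2^k}$$

consecutive dual descent steps. The initial prices satisfy 2ε-CS with a feasible flow, and no price exceeds $2^{k+2}\varepsilon$ in magnitude during these steps. Every iteration starts from the tableau E, works on the row with the largest absolute deficit, follows the priority rule of [8], and uses exact line search. The only unfavorable choice is that of the primal vector within the ε-bounds, which [8] leaves arbitrary.

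Singly exponential examples for classical minimum cost flow methods go back to Zadeh [9]. We know of no published doubly exponential example for a finitely terminating method of this kind. The problem itself is not hard: polynomial methods for convex cost flow are given in [5, 6], and the ε-relaxation method of [2] halves ε in a number of operations polynomial in the size of the network, when evaluations of the scalar costs and ε-bounds count as operations.

Our run stays close to a level surface of q for a long time. So do the coordinate descent trajectories of Bolte and Pauwels [3], but their construction uses a general convex function and does not have to respect separability. Our upper bound uses the principle of Frank and Tardos [4] that cost data can be replaced by bounded numbers satisfying the same sign conditions.

In Section 2 we recall the relaxation iteration. In Section 3 we construct a long descent path for a separable function. In Section 4 we make the method follow this path, and in Section 5 we state the resulting lower bound. In Section 6 we prove the upper bound.

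## 2. The relaxation iteration

For a direction v in the tension space, let

$$C^\varepsilon(v,t)=\sum_{v_j<0}l_j^\varepsilon v_j+\sum_{v_j>0}c_j^\varepsilon v_j .$$

By [8, Proposition 1], if $v=E^Tu$ and $C^\varepsilon(v,t)<0$, then

$$q'(p+\lambda u;u)<0\quad\text{for } 0\le\lambda\le\varepsilon/\|v\|_\infty. \tag{2}$$

An iteration begins with a pair satisfying ε-CS and selects a row s with $d_s\neq0$, called the *lever*. Let σ = −sign($d_s$). The variables of the system w = Ez are painted as follows. The variable $w_i$ is white, black or red according as $d_i$ is positive, negative or zero. The variable $z_j$ is green if $l_j^\varepsilon<x_j<c_j^\varepsilon$, and has one of the other three colors otherwise.

The variables are also given priorities, with $w_s$ lowest. We call the priorities *standard* if the green variables come first and the black and white $w_i$, i ≠ s, come next. This is the rule of [8, Proposition 6].

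A *Tucker tableau* expresses n basic variables of the system in terms of the others. The iteration starts from a tableau in which $w_s$ is basic, for example E itself. The lever row of a tableau defines a direction u by

$$u_s=\sigma,\qquad u_i=0\ \text{ for the other basic } w_i,\qquad (E^Tu)_j=0\ \text{ for basic } z_j. \tag{3}$$

At each tableau the method tests whether $C^\varepsilon(E^Tu,t)<0$. If so, it makes a *dual descent step*: it minimizes q along u and chooses any primal vector satisfying ε-CS with the new prices.

If the test fails, the painted index algorithm [7, Chapter 10] looks for entries of the lever row that violate a prescribed sign pattern, and selects the column of highest priority containing one. If that column satisfies its own sign pattern, the iteration ends with a *primal rectification step*, which leaves p unchanged. Otherwise the method pivots on the violating entry of that column whose row has highest priority, and repeats.

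We need only two properties of the sign patterns [8, Figures 6 and 7]:

- **(R1)** A nonzero entry of the lever row in a green column is a violation.
- **(R2)** The violations in a green column are its nonzero entries in rows that are not green.

## 3. A long descent path

Let V be a finite set and let $h_v$, v ∈ V, be real valued convex functions on ℝ with finitely many linear pieces. A *move* replaces π ∈ ℝ^V by $\pi+\lambda\sigma 1_S$, where S ⊂ V, σ = ±1 and 1 < λ ≤ 2. We call the move *admissible* if the function

$$\varphi(\alpha)=\sum_{v\in S}h_v(\pi_v+\alpha\sigma)$$

is affine on [0, λ] with slope at most −1 and, in case λ < 2, has right derivative at least 1 at λ. By convexity, each term of φ is then affine on [0, λ].

We first construct a cycle of moves that restores all coordinates except one, and changes that one very little. At this stage we ignore convexity.

Fix k ≥ 2 and let $N=2^k-3$, an odd number. Define

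$$\omega_0=\tfrac43,\qquad \omega_1=2,\qquad \omega_{j+1}=\tfrac12(\omega_{j-1}+\omega_j).$$

Every $\omega_j$ lies in [4/3, 2], and

$$\delta:=\omega_N-\omega_{N-1}=\tfrac43\,2^{-N}. \tag{4}$$

Let I = {−2, −1, …, 2N + 1} be a set of *slots*, so that $|I|=2^{k+1}-2$. Give the slots the lengths

$$\lambda_{-2}=\lambda_{-1}=\omega_0,\qquad \lambda_{2j}=\lambda_{2j+1}=\omega_j\quad(0\le j\le N).$$

A *cycle* consists of one upward move for each slot, in increasing order, followed by one downward move for each slot, in decreasing order. Both moves of slot i have length $\lambda_i$.

Four elements 0, 1, 2, 3 of V are each given an ordered list of *cells*. A cell is a pair (U, D) of sets of slots. Its element takes part in the upward moves of U and in the downward moves of D.

| Element | Cells (U, D), in order |
|---|---|
| 1 | ({i}, {i}) for i ∈ I |
| 2 | ({i}, {i+1}) for i = −2, −1, 0, 2, 4, …, 2N |
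| 3 | ({2, 3}, {−2, −1, 0}), then ({2j+2, 2j+3}, {2j−1, 2j}) for 1 ≤ j ≤ N−1 |
| 0 | ({2N}, {2N−1}) |

The recurrence and the equality $2\omega_1=3\omega_0$ give

$$\sum_{i\in U}\lambda_i-\sum_{i\in D}\lambda_i=\begin{cases}0&\text{for the cells of 1, 2, 3,}\\ \delta&\text{for the cell of 0.}\end{cases} \tag{5}$$

**Proposition 1.** *There are numbers $y_C$, one for each cell C = (U, D), such that*

$$\sum_{C:\,i\in U}y_C=-1,\qquad \sum_{C:\,i\in D}y_C=1\qquad\text{for all } i\in I. \tag{6}$$

*The number $y_0$ assigned to the cell of element 0 is negative.*

**Proof.** We show that the left-hand sides of (6) are linearly independent. Suppose a combination of them vanishes, with coefficients $\alpha_i$ for the first family and $-\beta_i$ for the second. Then $\sum_U\alpha_i=\sum_D\beta_i$ for every cell.

The cells of element 1 give α = β. Those of element 2 give $\alpha_{-2}=\alpha_{-1}=\alpha_0$ and $\alpha_{2j}=\alpha_{2j+1}$ for 0 ≤ j ≤ N. Those of element 3 give

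$$2\alpha_2=3\alpha_0,\qquad 2\alpha_{2j+2}=\alpha_{2j-2}+\alpha_{2j}\quad(1\le j\le N-1).$$

Hence $\alpha_i=c\lambda_i$ for some c. The cell of element 0 gives cδ = 0, so c = 0. Thus (6) is solvable.

Multiply the equations of slot i by $\lambda_i$, sum over i, and subtract the second family from the first. By (5), $y_0\delta=-2\sum_i\lambda_i<0$. □

We will use the $y_C$ as slopes. They need not increase along a list, so we add to each a large multiple of the cell's position in its list. We cancel this addition with k + 1 further elements, selected by the binary digits of the position. In this way O(k) elements accommodate about $2^k$ cells.

**Proposition 2.** *For every k ≥ 2 there are a set V of 5k + 11 elements, convex piecewise linear functions $h_v$, each minimized at 0, and a sequence of at least $2^{2^k-1}$ admissible moves such that:*

1. *the initial coordinates all lie in {0, 2} or all lie in {0, −2};*
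2. *all coordinates stay in $[-2^{k+2},2^{k+2}]$;*
3. *two elements a and b have $h_a=h_b=0$, start at 0, and take part in every move.*

**Proof.** The set V consists of a, b, the elements 0, 1, 2, 3, the *counterweights* (e, β) for e = 1, 2, 3 and 0 ≤ β ≤ k, and two *springs* at each of the levels 0, …, k. The elements a and b are included in every move without further mention.

*The costs.* Let $Y=2\max_C|y_C|+2$. For e = 1, 2, 3, lay out consecutive intervals to the right of 0, one for each cell of e in order, of lengths $\sum_U\lambda_i$. If C is the c-th cell of e, with c ≥ 1, give $h_e$ the slope $cY+y_C$ on its interval. Give $h_e$ the slope 0 to the left of 0, and the slope $(N_e+1)Y$ to the right of the last interval, where $N_e$ is the number of cells of e. The slope increases by at least 2 at each breakpoint. Hence $h_e$ is convex and is minimized at 0.

Next let

$$h_0(\tau)=|y_0|\max(-\tau,0),\qquad h_{(e,\beta)}(\tau)=2^\beta Y\max(-\tau,0).$$

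A spring of level j has the cost $H_j|\tau|$, where

$$H_k=1+|y_0|+3(2^{k+1}-1)Y,\qquad H_j=2H_{j+1}+1\quad(j<k).$$

*The initial moves.* The springs of level 0 start at $2(-1)^k$, and all other elements start at 0. We carry out stages j = 0, …, k.

At the start of stage j, both springs of level j are at $(-1)^{k-j}2^{j+1}$. Each in turn is brought to 0 by $2^j$ moves of length 2. These moves also carry a *load*. For j < k the load consists of both springs of level j + 1. For j = k it consists of element 0 and all counterweights.

The load moves away from 0 and ends at $-(-1)^{k-j}2^{j+2}$, as the next stage requires. By the choice of $H_j$, each move has slope −1, so it is admissible. After stage k, element 0 and the counterweights are at $-2^{k+2}$, and elements 1, 2, 3 are still at 0.

*The cycles.* We now perform $2^N$ cycles. Whenever e ∈ {1, 2, 3} takes part in a move through its c-th cell, we also include the counterweights (e, β) for which binary digit β of c equals 1. There are enough digits because $c\le|I|<2^{k+1}$.

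In each list, the sets U are disjoint and increasing, and so are the sets D. It follows from (5) that e crosses the interval of a cell upward during the slots of U, and crosses the same interval downward during the slots of D. Thus elements 1, 2, 3 and all counterweights return to their positions after each cycle.

Within a cycle no element rises by more than $\sum_i\lambda_i\le2^{k+2}-4$, so the counterweights stay negative. Element 0 rises by at most 2 within a cycle and gains δ per cycle. Its total gain is 4/3 by (4), so it also stays negative.

Consequently φ is affine on every move. The counterweights cancel the terms cY, and by (6) the slope of φ is −1 for both upward and downward moves. Every move ends with element 1 at a breakpoint, where the slope of φ increases by at least 2. The moves are therefore admissible. Their number is at least $2^N\cdot2|I|\ge2^{N+2}=2^{2^k-1}$.

It remains to check the range of a and b. Their displacements in the stages alternate in sign and double in size, the last being $-2^{k+2}$. They therefore stay in the stated range and finish the stages in $[-2^{k+2},0]$. Each cycle raises them by less than $2^{k+2}$ and brings them back. □

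## 4. Realizing the path on a network

The moves of Section 3 carry some elements uphill. The relaxation method would ordinarily detect deficits of opposite signs and make a primal rectification step instead. To prevent this, we use two copies of V and move them in turn. Each moving node will have an arc with a large breakpoint within ε behind it. That breakpoint widens the ε-bounds but has no effect on the slope ahead.

Take ε = 1 and the data of Proposition 2. Let H ≥ 1 bound the absolute slopes of all $h_v$, and put

$$G=|V|H+1,\qquad L=2G.$$

The network has a root o and two nodes v′, v″ for each v ∈ V. We specify its arcs through their dual costs.

| Arcs | Dual cost g(τ) |
|---|---|
| *root arcs* (v′, o) and (v″, o), v ∈ V | $h_v(\tau)$ |
| *ties* (v′, v″), v ∈ V | $L\,\mathrm{dist}(\tau,[0,2])$ |
| *locks* (a′, b′) and (a″, b″) | $G\lvert\tau\rvert$ |
| *links*, one for every other pair of nodes in the same copy | $\theta\tau^2/2$ |

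Here θ > 0 satisfies $m\theta(2^{k+3}+1)\le1/2$. As long as all prices are at most $2^{k+2}$ in magnitude, the links together contribute at most 1/2 in magnitude to any deficit. The same is true of their contribution to $C^\varepsilon$, and to the derivative of q, in any direction $\pm1_W$.

Each primal cost $f_j=g_j^*$ is either quadratic or piecewise linear on a bounded interval. Since every $g_j$ is minimized at 0, the pair x = 0, p = 0 is optimal. The assumptions of Section 1 hold.

We represent π ∈ ℝ^V by the prices $p_o=0$ and $p_{v'}=p_{v''}=\pi_v$. A move is carried out in two *halves*. If σ = 1, we raise the copy S′ of S by λ and then raise S″. If σ = −1, we lower S″ by λ and then lower S′. In either case the ties of S go from tension 0 to λ in the first half and return to 0 in the second.

**Proposition 3.** *Consider the prices at the start of a half. There is a primal vector satisfying 1-CS for which the relaxation iteration is a dual descent step performing exactly that half, provided the initial tableau is E, the lever has the largest absolute deficit, and the priorities are standard.*

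**Proof.** Let W be the set to be moved. Order it as $i_1,\dots,i_r$, with the copy of a first and the copy of b last. Since the move has negative slope, r ≥ 3. Let $j_\nu$ be the link between $i_\nu$ and $i_{\nu+1}$.

*The primal vector.* By (1) and 1 < λ ≤ 2, a tie has the ε-bounds [−L, 0] at tension 0 and [0, L] at tension λ. A lock has the ε-bounds [−G, G]. Choose the flows as follows:

- The ties of S carry −L in the first half and L in the second. The other ties carry 0.
- The lock inside W carries −σG. The other lock carries 0.
- The links $j_1,\dots,j_{r-1}$ are at the midpoints of their ε-bounds.
- All other arcs are at their lower ε-bounds.

Then $j_1,\dots,j_{r-1}$ are the only green arcs incident to W.

For both signs of σ and both halves, the tie at a node of W contributes −σL to its deficit. Hence all nodes of W have deficits of sign −σ, and $|d_{i_1}|\ge L+G-\frac12$. The root has absolute deficit at most 2|V|H < L. Every other node has absolute deficit at most $L+H+\frac12$. The lever is therefore $s=i_1$.

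*The tests.* Let $W_\nu=\{i_1,\dots,i_\nu\}$ and $u^\nu=\sigma1_{W_\nu}$. We evaluate $C^1(E^Tu^\nu,t)$.

Since λ > 1, each root arc leaving $W_\nu$ contributes the slope of the corresponding term of φ. The ties contribute 0: in the first half their tensions increase and their upper bounds are 0, and in the second half their tensions decrease and their lower bounds are 0. The lock contributes G if ν < r, and 0 if ν = r. Therefore

$$C^1(E^Tu^\nu,t)\ge G-|V|H-\tfrac12>0\quad(\nu<r),\qquad C^1(E^Tu^r,t)\le-\tfrac12. \tag{7}$$

*The pivots.* We claim that after ν − 1 pivots the basic variables are $z_{j_1},\dots,z_{j_{\nu-1}}$ and all $w_i$ except $w_{i_2},\dots,w_{i_\nu}$. This holds for ν = 1, when the tableau is E.

Suppose it holds for some ν < r. By (3) the direction tested is $u^\nu$, and by (7) the test fails. The only green arc with exactly one end in $W_\nu$ is $j_\nu$. By (R1) and the priority rule, its column is selected.

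This column describes a unit flow along the path $i_1,\dots,i_{\nu+1}$. Its only nonzero entries outside green rows are in the rows of $w_s$ and $w_{i_{\nu+1}}$. Both are violations by (R2). Since $w_s$ has the lowest priority, the pivot exchanges $z_{j_\nu}$ and $w_{i_{\nu+1}}$. This proves the claim. At ν = r the test succeeds, with the direction $\sigma1_W$.

*The line search.* For stepsizes in [0, λ), the derivative of q is at most −1/2. In a first half with λ < 2, admissibility makes the right derivative at λ at least 1/2. In all other cases the ties of S reach an endpoint of [0, 2], and the right derivative is at least $|S|(L-H)-\frac12>0$. Thus λ is the unique minimizing stepsize. □

## 5. A lower bound on the number of dual descent steps

We can now state the main result. Part (b) shows that the natural choice of midpoints for the primal vector does not by itself remove the difficulty.

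**Proposition 4.** *For every ε > 0 and k ≥ 2 there are a simple network with n = 10k + 23 nodes, piecewise linear or quadratic convex arc costs, and a price vector $p^0$ satisfying 2ε-CS with a feasible flow, with the following property. The relaxation method, started at $p^0$ with tolerance ε, with initial tableau E at every iteration and with exact line search, has a run whose first $2^{2^k}$ iterations are dual descent steps. During these steps all prices are at most $2^{k+2}\varepsilon$ in magnitude. Such a run exists in each of the following settings:*

*(a) The lever has the largest absolute deficit, the priorities are arbitrary standard ones, and the primal vector is suitably chosen at the start and after each price change.*

*(b) The primal vector is set to the midpoint of the ε-bounds at the start and after each price change, and the lever and the standard priorities are suitably chosen at each iteration.*

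**Proof.** Replacing $g_j(\tau)$ by $\varepsilon g_j(\tau/\varepsilon)$ reduces the claim to ε = 1. Use the network of Section 4, which has 2|V| + 1 = 10k + 23 nodes. Let $p^0$ represent the initial vector of Proposition 2. All initial tensions lie in [−2, 2], so the feasible flow x = 0 satisfies 2-CS with $p^0$.

By Proposition 3, each of the at least $2^{2^k-1}$ moves gives two dual descent steps. The price bound follows from Proposition 2. This proves (a).

For (b), the midpoint flow is 0 on the locks, and the tie at each node of W contributes −σG to its deficit. Since $G>H+\frac12$, all nodes of W again have deficits of sign −σ. Take $i_1$ as the lever, and give $j_1,\dots,j_{r-1}$ the highest priorities among the green variables. The pivots are then those of Proposition 3. The tests and the line search depend only on the prices, so they are unchanged. □

The costs have $O(2^k)$ linear pieces in total. The bound is thus doubly exponential in the size of the network, but not in the length of an explicit description of the costs. The size of the network is the natural parameter for a method that sees the costs only through ε-bounds and line searches.

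## 6. An upper bound in terms of the range of the tensions

In Proposition 4 the number of steps is exponential in the range of the tensions divided by ε. We now show that it cannot be much larger.

The idea is to sample the slopes of each $g_j$ at a few points and replace them by bounded numbers. A fixed grid causes a difficulty, because many line searches may end just before a large breakpoint between two grid points. The next result shows that one additional point in each grid interval is enough.

**Proposition 5.** *Let $\tau_0,\dots,\tau_Q$, Q ≥ 1, lie in an interval of length R, and suppose that the increments $\delta_r=\tau_r-\tau_{r-1}$ satisfy $|\delta_r|\ge\ell>0$. There are a set Z of at most 7R/ℓ points and points $z_1,\dots,z_Q\in Z$ with $\delta_r(\tau_r-z_r)>0$ such that*

$$\sum_r\delta_r\,y(z_r)\ge-5YR \tag{8}$$

*for every Y ≥ 0 and every nondecreasing function y: Z → [−Y, Y].*

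**Proof.** Put h = ℓ/2 and η = R/Q. Cover the interval by ⌈R/h⌉ consecutive grid intervals of length h. Call step r *up* or *down* according to the sign of $\delta_r$. Choose a *mark* $e_r$ strictly between $\tau_{r-1}$ and $\tau_r$ and within η of $\tau_r$. Choose the marks distinct from each other and from the grid points.

In each grid interval (α, β) choose a point γ, not a mark, such that

$$\#\{\text{up marks in }(\gamma,\beta)\}=\#\{\text{down marks in }(\alpha,\gamma)\}. \tag{9}$$

Such a point exists: as γ moves from α to β, the difference of the two sides starts nonnegative, ends nonpositive, and falls by one at each mark.

Let Z consist of the grid points and the points γ. Then |Z| ≤ 4R/ℓ + 3 ≤ 7R/ℓ. Let $z_r$ be the nearest point of Z below $e_r$ for an up step, and the nearest point above $e_r$ for a down step. Then $\delta_r(\tau_r-z_r)>0$.

We claim that for each grid interval and each ζ ∈ {γ, β},

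$$\sum_{r:\,z_r\ge\zeta}\delta_r\ge-2R. \tag{10}$$

Write $\delta_r=\delta_r^++\delta_r^-$, where the two terms are the increments of max(τ, γ) and min(τ, γ). Call step r *counted* if $z_r\ge\zeta$. Put $\rho_r=\delta_r^-$ for a counted step and $\rho_r=-\delta_r^+$ otherwise. The sum in (10) equals $\sum_r\delta_r^++\sum_r\rho_r$, and the first of these sums telescopes to at least −R.

Suppose ζ = γ. An up step is counted exactly when $e_r>\gamma$, and a down step exactly when $e_r>\alpha$.

- An up step marked in (γ, β) has $\rho_r\ge\gamma-\tau_{r-1}\ge h-\eta$.
- A down step marked in (α, γ) has $\rho_r\ge\tau_r-\gamma\ge-h-\eta$.
- Every other step has $\rho_r\ge-\eta$.

Suppose ζ = β. An up step is counted exactly when $e_r>\beta$, and a down step exactly when $e_r>\gamma$.

- A down step marked in (α, γ) has $\rho_r\ge\tau_{r-1}-\gamma\ge h-\eta$.
- An up step marked in (γ, β) has $\rho_r\ge\gamma-\tau_r\ge-h-\eta$.
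- Every other step has $\rho_r\ge-\eta$.

In both cases (9) gives $\sum_r\rho_r\ge-Q\eta=-R$, which proves (10).

Finally, y is a constant of magnitude at most Y plus a nonnegative combination of the indicators of the sets {z ≥ ζ}, with total weight at most 2Y. The constant contributes at least −YR to the sum in (8). By (10), the indicators contribute at least −4YR. □

**Proposition 6.** *Let E be a nonzero integer matrix whose square subdeterminants are at most Δ in magnitude. Suppose that the relaxation method, with any levers, initial tableaus, priorities and primal vectors, makes T dual descent steps during which each $t_j$ stays in an interval of length R. Then*

$$T\le P\,(m\Delta+1)^P,\qquad\text{where } P=14\,m\Delta R/\varepsilon .$$

**Proof.** By Cramer's rule, each direction can be scaled so that $v=E^Tu$ is an integer vector with $\|v\|_\infty\le\Delta$. By (2), the stepsize is then at least 2ℓ, where ℓ = ε/(2Δ).

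Split each step into a first segment with stepsize ℓ and a second with stepsize at least ℓ. Let $v^r$ and $\lambda_r$ be the direction and stepsize of segment r. The left derivative of q at the end of a segment is negative for a first segment, by (2). It is nonpositive for a second segment, which ends at a line minimizer.

Apply Proposition 5 to each coordinate j that moves, using the segments with $v_j^r\ne0$. This gives sets $Z_j$, with at most 7mR/ℓ = P points in total, and points $z_{rj}\in Z_j$.

Consider the following linear system in the unknowns $y_j(z)$, $z\in Z_j$. Each $y_j$ is required to be nondecreasing, and

$$\sum_{j:\,v_j^r\neq0}v_j^r\,y_j(z_{rj})\le\begin{cases}-1&\text{if } r \text{ is a first segment,}\\ 0&\text{if } r \text{ is a second segment.}\end{cases} \tag{11}$$

Each $z_{rj}$ strictly precedes the end of its segment in the direction of motion. Hence, for $y_j=g_j^+$, the sum in (11) is at most the left derivative of q at the end of the segment. A sufficiently large multiple of these values therefore solves the system.

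The system has integer coefficients and at most P unknowns. Each row, including its right-hand side, has $\ell_1$-norm at most mΔ + 1. Take a basic solution of the equations defining a minimal face of the solution set. By Cramer's rule and Hadamard's inequality, its entries are at most $Y=(m\Delta+1)^P$ in magnitude.

For this solution, multiply (11) by $\lambda_r$, sum over r, and apply (8) to each coordinate. We obtain $-5mYR\le-\ell T$. Hence $T\le5mYR/\ell\le PY$. □

**Corollary 1.** *Let K ≥ 64 be a power of 2. Let T(K) be the largest number of dual descent steps that the method can make on a simple network with at most $10\log_2K$ nodes while each tension stays in an interval of length Kε. Then*

$$K/16\le\log_2T(K)=O(K\log^3K).$$

**Proof.** For the lower bound, apply Proposition 4 with $K=2^{k+4}$. For the upper bound, apply Proposition 6 with Δ = 1 and $m=O(\log^2K)$. □

## 7. Conclusion and extensions

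In the generality in which it is stated, the finiteness theorem of [8] admits no cost-independent estimate that is singly exponential in a polynomial of n, m and log(R/ε). This remains so for network matrices and within one scaling phase. Any such estimate requires further restrictions on the method or the costs.

Two simple restrictions exclude our runs on networks. Suppose each price stays in an interval of length ρ. If the lever always has a negative deficit, the prices only rise, and by (2) there are at most nρ/ε dual descent steps. If the line search is replaced by the fixed stepsize ε, the prices stay on a translate of $\varepsilon\mathbb Z^n$ and never repeat, so there are at most $(1+\rho/\varepsilon)^n$ such steps. For the size and price range of our example this last bound is $2^{O(k^2)}$, whereas exact line search permits $2^{2^k}$ steps.

We have not determined whether a doubly exponential run can occur when the new primal vector is always the projection of the old one onto the new ε-bounds. Also, Proposition 6 uses the range of the whole run, which can far exceed the initial distance to an optimal solution. It therefore does not show that doubly exponential growth in n is the worst possible for one scaling phase.
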